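# The Approximability of Cascading Portfolio Scheduling with Low-Rank Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascading schedule runs the algorithms of a portfolio in a fixed order until one succeeds. It is computed from two matrices, which record the outcome and the cost of each algorithm on each of $n$ tests. Structure in the first matrix is known to make the problem tractable. We ask what structure in the second matrix can achieve, and determine the approximability of the problem for every fixed rank.

For cost matrices of rank one, the best polynomial-time ratio is known to be 4. We prove that for every fixed rank $r\ge2$ the threshold is $(r-1)\ln n$: the ratio $(r-1+\varepsilon)\ln n$ is achievable in polynomial time, and the ratio $(r-1-\varepsilon)\ln n$ is NP-hard to achieve. If the costs are polynomially bounded, the threshold drops to $\ln n$ for every fixed $r\ge 2$.

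## 1 Introduction

A simple way to combine several solvers or prediction models is to try them one after another. Eiben, Ganian, Kanj and Szeider [6] study the task of choosing the order under the name CASCADING PORTFOLIO SCHEDULING (CPS). An instance has $m$ algorithms and $n$ tests, a *success relation* saying which algorithm solves which test, and a *cost matrix*. Each algorithm in the schedule is charged for the tests that its predecessors left unsolved. The goal is to solve all tests at minimum total cost.

The algorithms in [6] allow arbitrary costs and restrict the success relation. That is the right choice for exact optimization, since the problem is NP-hard with unit costs. The authors conclude that its complexity is driven mostly by the success relation. It is natural to ask about the opposite setting: *if the success relation is arbitrary, how does the cost matrix govern the quality of the schedules we can find?*

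We measure the cost matrix by its rank. It has rank at most $r$ when the cost of each algorithm is a linear function of $r$ features of the test. For example, a fixed start-up cost plus a cost per input symbol gives rank two. Rank has been studied in this role for makespan scheduling [3, 4].

Only rank one appears to be understood. With unit costs, CPS is MIN SUM SET COVER, for which the ratio 4 is achievable and every smaller constant is NP-hard [8]. The ratio 4 extends to all rank-one costs [13], to cascades of prediction models whose costs do not depend on the test [15], and to other ordering problems with one cost function and one weight function [10]. We know of no earlier analysis of CPS for a fixed rank above one.

**Contribution.** Write CPS[$r$] for the restriction of CPS to cost matrices of rank at most $r$ over the reals. We obtain the following for every fixed $r\ge2$ and $\varepsilon>0$.

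(1) CPS[$r$] has a deterministic polynomial-time $(r-1+\varepsilon)\ln n$-approximation (Theorem 5).

This is the main technical result. It does not require the matrix to have a small nonnegative factorization. Such a factorization would not help either:

(2) Approximating CPS[$r$] within $(r-1-\varepsilon)\ln n$ is NP-hard, even if the cost matrix is a sum of $r$ nonnegative rank-one matrices (Theorem 11).

Each additional dimension therefore adds $\ln n$ to the best possible ratio. The reduction uses large costs, written in binary. For $r\geq3$ this cannot be avoided unless P = NP:

(3) If the costs are bounded by a polynomial in $n$, the approximation threshold of CPS[$r$] is $\ln n$ (Proposition 3 and Theorem 4).

| Rank | Costs | Threshold | Reference |
|---|---|---|---|
| $1$ | unit or arbitrary | $4$ | [8, 13] |
| fixed $r\ge2$ | at most $n^{\mathcal O(1)}$ | $\ln n$ | Proposition 3, Theorem 4 |
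| fixed $r\ge2$ | arbitrary | $(r-1)\ln n$ | Theorems 5 and 11 |

Table 1: Approximation thresholds of CPS, assuming P ≠ NP.

## 2 Preliminaries

**Problem Definition.** Let $\mathcal A$ be the set of algorithms and $T$ the set of tests. Algorithm $\alpha$ solves the tests in $S(\alpha)\subseteq T$, and every test is solved by some algorithm. The column of the cost matrix for test $t$ is $c_t\in\mathbb N^{\mathcal A}$. The columns span a space $V$ of dimension at most $r$, and the largest cost is $W$.

We write $x[\alpha]$ for a coordinate of a vector $x$. Inequalities and absolute values of vectors are taken coordinatewise. Put $c(R)=\sum_{t\in R}c_t$ for $R\subseteq T$, and $c(\chi)=\sum_t\chi_tc_t$ for $\chi\in\mathbb R^T$. Weights on tests are likewise extended to sets by summation.

If $R$ is the set of unsolved tests, then running $\alpha$ costs $c(R)[\alpha]$ and leaves $R\setminus S(\alpha)$. We seek a cheapest sequence of algorithms leading from $T$ to $\emptyset$, and denote its cost by OPT. Our sequences may repeat an algorithm, since deleting repetitions does not increase the cost.

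An algorithm with a zero row can be run first for free, and tests with zero columns can be solved last for free. We therefore assume that there are no zero rows or columns. Then $\mathrm{OPT}\ge1$, and all coordinates of $c(R)$ are below 1 only if $R=\emptyset$.

**Conventions.** The numbers $r$ and $\varepsilon$ are constants, on which $\mathcal O(\cdot)$ may depend. We take $1/\varepsilon\ge20$ to be an integer, and $n\ge3$. Instances with boundedly many tests can be solved exactly in polynomial time [6, Proposition 2]. Hence additive terms $o(\log n)$ in a ratio, and factors that tend to 1 as $\varepsilon\to0$, can be absorbed by rescaling $\varepsilon$.

**The Optimal Trajectory.** For the analysis, fix an optimal schedule $(\alpha_1,\dots,\alpha_q)$ with $q\le n$. Let $T_i$ be the set of tests left after its first $i$ algorithms. For real $\tau\in[0,q]$, let $\chi(\tau)\in[0,1]^T$ interpolate linearly between the indicator vectors of $T_0,\dots,T_q$. The curve $\gamma(\tau)=c(\chi(\tau))$ is continuous and nonincreasing, and
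$$\mathrm{OPT}=\sum_{i=1}^q\gamma(i-1)[\alpha_i].$$

**Linear Algebra.** For vectors $x_1,\dots,x_k,x$ in a $k$-dimensional space and a linear functional $f$, Cramer's rule gives
$$\det(x_1,\dots,x_k)\,f(x)=\sum_{i=1}^k\det(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_k)\,f(x_i).\tag{1}$$
A *maximum-volume basis* of a finite family of vectors is a basis of its span, chosen from the family, with the largest absolute determinant. By Cramer's rule, every member of the family has coefficients in $[-1,1]$ in this basis (it is a barycentric spanner [1]). In fixed dimension it can be found by enumeration. A standard consequence is the following bound on total sensitivity, in the sense of [11].

**Lemma 1.** *Let vectors $y_t\in\mathbb R^{\mathcal A}$, $t\in R$, span a space of dimension at most $d$. There are $\sigma_t\in[0,1]$ with $\sum_t\sigma_t\le d$ and $|y_t|\le\sigma_t\sum_{t'\in R}|y_{t'}|$.*

*Proof.* In the matrix with columns $y_t$, scale every nonzero row to $\ell_1$-norm 1 and choose a maximum-volume basis of the rows. Let $\sigma_t$ be the sum of the absolute entries of the basis rows in column $t$, truncated at 1. It bounds every entry of that column in absolute value. □

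**Greedy Covering.** We use Wolsey's greedy argument [16] in the following form. There are polynomially many *items* with nonnegative prices, and a nonnegative, nonincreasing function $\Phi$ on sets of items. The *greedy algorithm* takes all free items. While $\Phi\ge1$, it then adds an item with the largest decrease of $\Phi$ per unit price. It aborts if no item decreases $\Phi$.

**Lemma 2.** *Suppose that a set $X^*$ of total price at most $P$ satisfies, for every set $X$,*
$$\sum_{e\in X^*}\bigl(\Phi(X)-\Phi(X\cup\{e\})\bigr)\ge(1-\varepsilon)\Phi(X).$$
*Then the greedy algorithm reaches $\Phi<1$ at total price at most $\frac{P}{1-\varepsilon}\bigl(1+\ln(1+\Phi(\emptyset))\bigr)$.*

*Proof.* If $P=0$, the free items suffice. Otherwise, by averaging, a chosen item of price $p$ multiplies $\Phi$ by at most $1-(1-\varepsilon)p/P$. So the last item costs at most $P/(1-\varepsilon)$, and the earlier ones together cost at most $P\ln(1+\Phi(\emptyset))/(1-\varepsilon)$. □

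## 3 Results for Polynomially Bounded Costs

We start with small costs. Here the whole optimal trajectory can be guessed approximately, and a single covering problem remains.

**Proposition 3.** *Approximating CPS[2] within $(1-\varepsilon)\ln n$ is NP-hard, even if $W\le n$.*

*Proof.* SET COVER is NP-hard to approximate within $1-\varepsilon$ times the natural logarithm of the instance size [5, Corollary 1.5]. Take the elements as tests and add a test $t_0$. Each set becomes an algorithm that solves its elements and costs 1 on $t_0$. One more algorithm solves $t_0$ and costs $n$ on each element. All other costs are 0.

A cover of size $k$ gives a schedule of cost $k$. Conversely, a schedule of cost $k<n$ must cover all elements with $k$ sets before it solves $t_0$. □

**Theorem 4.** *For fixed $r,\kappa,\varepsilon$, instances of CPS[$r$] with $W\le n^\kappa$ can be approximated within $(1+\varepsilon)\ln n$ in polynomial time.*

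*Proof.* Let $\xi=\varepsilon/(n^2W)$ and $\bar\gamma(\tau)=\gamma(\tau)+\xi c(T)$. This vector is positive, and $\sum_i\bar\gamma(i-1)[\alpha_i]\le(1+\varepsilon)\mathrm{OPT}$. Put $\tau_0=0$, and let $\tau_j$ be the largest $\tau\le q$ with $\bar\gamma(\tau)\ge\bar\gamma(\tau_{j-1})/(1+\varepsilon)$. Write $v_j=\bar\gamma(\tau_j)$, and stop when $\tau_N=q$.

We first show that $N=\mathcal O(\log n)$. Let $d=\dim V$ and
$$\Delta(\theta)=\sum_{t_1,\dots,t_d\in T}|\det(c_{t_1},\dots,c_{t_d})|\,\theta_{t_1}\cdots\theta_{t_d}.$$
Suppose $\tau_j<q$, and put $\theta=\chi(\tau_{j-1})+\xi\mathbf 1$ and $\theta'=\chi(\tau_j)+\xi\mathbf 1$. Some $\alpha$ satisfies $c(\theta-\theta')[\alpha]=\frac{\varepsilon}{1+\varepsilon}c(\theta)[\alpha]$. Apply (1) to $c_{t_1},\dots,c_{t_d},c_t$ with $f(x)=x[\alpha]$. Taking absolute values and summing with weights $\theta_{t_1}\cdots\theta_{t_d}(\theta_t-\theta'_t)$ gives
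$$\Delta(\theta)\,c(\theta-\theta')[\alpha]\le d\,\bigl(\Delta(\theta)-\Delta(\theta')\bigr)\,c(\theta)[\alpha].$$
Thus $\Delta(\theta')\le(1-\frac{\varepsilon}{2r})\Delta(\theta)$. Along the whole trajectory, $\Delta$ falls by the factor $(1+1/\xi)^d$. The bound on $N$ follows.

Next we guess vectors $w_j\in V$ with $v_j\le w_j\le(1+\varepsilon)v_j$, starting from $w_0=v_0$. Let $I_j\subseteq\mathcal A$ index a maximum-volume basis of the functionals $x\mapsto x[\alpha]/w_j[\alpha]$ on $V$. Round the numbers $(1+\varepsilon/2)v_j[\beta]/w_{j-1}[\beta]\in[0,2]$, for $\beta\in I_{j-1}$, to multiples of $\varepsilon/(4r)$. The rounded values determine a vector $w_j\in V$ with
$$|w_j-(1+\varepsilon/2)v_j|\le(\varepsilon/4)w_{j-1}\le(\varepsilon/2)v_j.$$
There are constantly many choices per step, so we can try all sequences and return the best valid schedule found. Assume that the guess is right.

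For each $j\ge1$ and $\alpha$, express $x\mapsto x[\alpha]/w_j[\alpha]$ in the basis indexed by $I_j$, and round its coefficients up to multiples of $\varepsilon/r$. This gives a set $\mathcal G_j$ of $\mathcal O(1)$ functionals. For nonnegative $x\in V$, they take nonnegative values and satisfy:

- if $x\le w_j$, then $f(x)\le1+\varepsilon$ for all $f\in\mathcal G_j$;
- if $f(x)\le1+2\varepsilon$ for all $f\in\mathcal G_j$, then $x\le(1+2\varepsilon)w_j$.

Create an item $(\alpha,j)$ of price $w_{j-1}[\alpha]$ for each $\alpha$ and $1\le j\le N$. Let $Q_j(X)$ be the set of tests solved by no item $(\alpha,j')\in X$ with $j'\le j$. Define
$$\Phi(X)=\frac1\varepsilon\sum_{j=1}^N\sum_{f\in\mathcal G_j}\max\Bigl\{0,\ \sum_{t\in Q_j(X)}\min\{2,f(c_t)\}-1-\varepsilon\Bigr\}.$$
Let $X^*$ contain $(\alpha_i,j)$ whenever $\tau_{j-1}\le i-1<\tau_j$. Its price is at most $(1+\varepsilon)^3\mathrm{OPT}$. Since $Q_j(X^*)=T_{\lceil\tau_j\rceil}$, we have $\Phi(X^*)=0$. The function $\Phi$ is nonincreasing and supermodular, so Lemma 2 applies, with $\Phi(\emptyset)=\mathcal O(n\log n)$.

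The greedy set $X$ has $\Phi(X)<1$, which implies $c(Q_j(X))\le(1+2\varepsilon)w_j$ for all $j$. Run its items in order of $j$. Each costs at most $1+2\varepsilon$ times its price. No test remains, because all coordinates of $(1+2\varepsilon)w_N$ are below 1. □

## 4 Results for Arbitrary Costs

This section proves our main algorithmic result.

**Theorem 5.** *For fixed $r\ge2$ and $\varepsilon>0$, CPS[$r$] can be approximated within $(r-1+\varepsilon)\ln n$ in deterministic polynomial time.*

**Proof Strategy.** With large costs, there are too many trajectories to guess. Instead we buy permissions: an item $(\alpha,p)$ allows us to run $\alpha$ once its cost has fallen to about $p$. We must buy enough items that execution never gets stuck.

In Section 4.1 we show that, in dimension $d$, the exponentially many sets at which we could get stuck are controlled by a potential of size about $n^d$. The greedy algorithm then loses a factor of about $d\ln n$. In Section 4.2 we cut the optimal trajectory into *legs*, on each of which some algorithm has almost constant cost. This lowers the dimension from $r$ to $r-1$. Section 4.3 combines the legs by dynamic programming.

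### 4.1 Constructing the Potentials

**Lemma 6.** *Let $d\ge1$ be fixed, let vectors $y_t\in\mathbb Q^{\mathcal A}$, $t\in T$, span a space of dimension at most $d$, and put $\mu(R)=\sum_{t\in R}|y_t|$. In polynomial time we can construct a family of pairs $(u,\Psi)$, where $u\in\mathbb Q_{\ge0}^{\mathcal A}$ and $\Psi:2^T\to\{0\}\cup[1,\infty)$ is nondecreasing and polynomial-time computable, such that:*

*(a) For every $R\subseteq T$, some pair satisfies $\Psi(R)>0$ and $\mu(R)\le(1+\varepsilon)u$.*

*(b) For every pair and all $Q,S_1,\dots,S_p\subseteq T$ with $\mu(Q\setminus\bigcup_iS_i)\not\ge u$,*
$$\sum_i\bigl(\Psi(Q)-\Psi(Q\setminus S_i)\bigr)\ge(1-\varepsilon)\Psi(Q).$$

*(c) The sum of $\Psi(T)$ over all pairs is $\mathcal O((n\log n)^d)$.*

*Proof.* We include the pair with $u=0$ and $\Psi\equiv1$. It settles (a) when $\mu(R)=0$ and satisfies (b) vacuously.

The *pool* is the multiset of nonzero vectors $2^jy_t$, where $t\in T$ and $0\le j\le\log_2n$ is an integer. A *frame* is a nonempty, linearly independent tuple $F$ from the pool. Let $\|x\|_F$ be the sum of the absolute coefficients of $x$ in the basis $F$, or $\infty$ if $x$ is outside its span. Two frames are *close* if each of their norms is at most twice the other. This can be tested on the frame vectors. Compute a maximal family $\mathcal F$ of frames no two of which are close, and put $M=4d(d+1)$.

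**Claim 7.** *If $\mu(R)\ne0$, then some $F\in\mathcal F$ satisfies $\sum_{t\in R}\|y_t\|_F\le M$ and $|g|\le2\mu(R)$ for all $g\in F$.*

*Proof of Claim.* Ignore zero vectors and take $\sigma_t$ from Lemma 1. Let $\lambda_t$ be the largest power of two not exceeding $\min\{n,1/\sigma_t\}$. Then $|\lambda_ty_t|\le\mu(R)$ and $\sum_{t\in R}1/\lambda_t\le2(d+1)$.

Let $F_0$ be a maximum-volume basis of the vectors $\lambda_ty_t$, $t\in R$. It satisfies $\|y_t\|_{F_0}\le d/\lambda_t$, and $|x|\le\|x\|_{F_0}\,\mu(R)$ for all $x$ in its span. Any $F\in\mathcal F$ close to $F_0$ has the required properties. □

Fix $F\in\mathcal F$ with $k$ vectors. Take norms and determinants with respect to $F$, and write $\hat x=x/\|x\|$. Let $E(Q)$ be the multiset consisting of $F$ and all $y_t$ with $t\in Q$ and $0<\|y_t\|\le M$. With $s=d^2+1$, define
$$D_F(Q)=\sum_{(x_1,\dots,x_k)\in E(Q)^k}|\det(\hat x_1,\dots,\hat x_k)|^s\prod_{i=1}^k\|x_i\|.$$
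This function is nondecreasing and at least 1. The exponent $s$ keeps a tuple from being counted heavily by many different frames.

**Claim 8.** $\sum_{F\in\mathcal F}D_F(T)=\mathcal O((n\log n)^d)$.

*Proof of Claim.* There are $\mathcal O((n\log n)^d)$ linearly independent tuples $(x_1,\dots,x_k)$ from the pool, and each occurs at most $2^k$ times in one sum $D_F(T)$. We show that a fixed tuple contributes $\mathcal O(1)$ over all frames.

The frames in which it occurs have the same span as the tuple. Classify them by the integers $j_0,\dots,j_k\ge0$ for which
$$2^{-j_0-1}<|\det(\hat x_1,\dots,\hat x_k)|\le2^{-j_0},\qquad 2^{-j_i-1}M<\|x_i\|_F\le2^{-j_i}M.$$
The vectors $x_i'=2^{j_i}x_i/M$ depend only on the class. In each frame of the class they have norm at most 1 and absolute determinant at least $2^{-j_0-k-1}$. By Cramer's rule and Hadamard's inequality, the frame vectors have coordinates of absolute value at most $2^{j_0+k+1}$ in the basis $(x'_i)$.

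If two frames of the class differ by at most $1/k$ in all $k^2$ coordinates, then every vector of either frame has norm at most 2 in the other. Such frames are close. Hence the class has $\mathcal O(2^{j_0d^2})$ members. Each contributes $\mathcal O(2^{-j_0s-j_1-\dots-j_k})$, and the sum over all classes converges. □

The function $D_F$ will detect large changes in $\mu$. We now build a second, bounded factor that detects small changes. Let $\delta=\varepsilon/(20M)$ and $\nu_\alpha=\max_{g\in F}|g[\alpha]|$. If $\nu_\alpha>0$, put $a_\alpha(x)=x[\alpha]/\nu_\alpha$, so that $|a_\alpha(x)|\le\|x\|$. Obtain a functional $f_\alpha$ on the span of $F$ by rounding the values of $a_\alpha$ on $F$ to multiples of $\delta$. Define
$$\ell_\alpha(t)=\max\{0,\ |f_\alpha(y_t)|-2\delta\|y_t\|\}$$
if $0<\|y_t\|\le M$, and $\ell_\alpha(t)=0$ otherwise. In the first case,
$$|a_\alpha(y_t)|-3\delta\|y_t\|\le\ell_\alpha(t)\le|a_\alpha(y_t)|,\qquad \ell_\alpha(t)\le\delta^{-s}|a_\alpha(\hat y_t)|^s\|y_t\|.\tag{2}$$
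The last inequality holds because $\ell_\alpha(t)>0$ forces $|a_\alpha(\hat y_t)|\ge\delta$.

The set $\mathcal L$ of distinct functions $\ell_\alpha$ has size at most $(2/\delta+1)^d$. Put $K=d^s(d+M)/\varepsilon$ and
$$h(Q)=1+\sum_{\ell\in\mathcal L}\min\{K\delta^{-s},\ell(Q)\}.$$
The function $h$ is bounded by a constant $h_{\max}$. Choose a constant integer $A$ with $e^{-A\delta/h_{\max}}\le\varepsilon$.

For every $F\in\mathcal F$ and every map $z:\mathcal L\to\{0,\delta,2\delta,\dots,M\}$ we create one pair. Its vector is $u[\alpha]=\nu_\alpha z(\ell_\alpha)$, with $u[\alpha]=0$ when $\nu_\alpha=0$. Its function is
$$\Psi(Q)=\begin{cases}D_F(Q)\,h(Q)^A&\text{if }\ell(Q)\ge z(\ell)+\delta\text{ for all }\ell\in\mathcal L,\\0&\text{otherwise.}\end{cases}$$
There are constantly many pairs per frame, so Claim 8 gives (c).

For (a), take $F$ from Claim 7, and let $z(\ell)$ be the largest multiple of $\delta$ not exceeding $\ell(R)-\delta$. If $\nu_\alpha=0$, then $\mu(R)[\alpha]=0$. Otherwise $B=\mu(R)[\alpha]/\nu_\alpha$ lies in $[1/2,M]$, and (2) gives
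$$B\ge z(\ell_\alpha)\ge B-3\delta M-2\delta\ge(1-\varepsilon/2)B.$$
So $z$ is one of the allowed maps, $\Psi(R)>0$, and $\mu(R)\le(1+\varepsilon)u$.

For (b), assume $\Psi(Q)>0$ and put $Q^*=Q\setminus\bigcup_iS_i$. Choose $\alpha$ with $\mu(Q^*)[\alpha]<u[\alpha]$. Then $\nu_\alpha>0$ and
$$\sum_{t\in Q^*}|a_\alpha(y_t)|<z(\ell_\alpha)\le M.\tag{3}$$
Define $Y(Q)=\sum_{x\in E(Q)}|a_\alpha(\hat x)|^s\|x\|$. By (3), $Y(Q^*)\le d+M$. There are two cases.

Suppose that $Y(Q)\ge K$. Apply (1) with $f=a_\alpha$ to $\hat x_1,\dots,\hat x_k,\hat x$, where $x_i\in E(Q^*)$ and $x\in E(Q)$. Take $s$-th powers, use $|\sum_{i=1}^kb_i|^s\le k^{s-1}\sum_i|b_i|^s$, and sum with weights $\|x\|\prod_i\|x_i\|$. The result is
$$D_F(Q^*)\,Y(Q)\le k^sD_F(Q)\,Y(Q^*).$$
Hence $D_F(Q^*)\le\varepsilon D_F(Q)$. Every term of $D_F(Q)$ that is missing from $D_F(Q^*)$ is missing from some $D_F(Q\setminus S_i)$. Since $h$ is nondecreasing, (b) follows.

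Suppose instead that $Y(Q)<K$. By (2), $\ell_\alpha(Q)\le K\delta^{-s}$, so this term of $h(Q)$ is not truncated. Put $\delta_i=\ell_\alpha(Q\cap S_i)$. From (2), (3) and $\Psi(Q)>0$ we get $\sum_i\delta_i\ge\delta$. Also,
$$h(Q\setminus S_i)\le h(Q)-\delta_i\le h(Q)e^{-\delta_i/h_{\max}}.$$
The left side of (b) is therefore at least
$$\Psi(Q)\sum_i\bigl(1-e^{-A\delta_i/h_{\max}}\bigr)\ge\Psi(Q)\bigl(1-e^{-A\delta/h_{\max}}\bigr)\ge(1-\varepsilon)\Psi(Q).\qquad\square$$

### 4.2 Saving One Dimension

We now use different checkpoints from those of Section 3: we wait until *every* coordinate has dropped. Let $\eta=\varepsilon^2/(2r)$ and $\tau_0=0$. Let $\tau_j$ be the least $\tau$ with $\gamma(\tau)\le\gamma(\tau_{j-1})/(1+\eta)$, and put $v_j=\gamma(\tau_j)$. *Leg $j$* is the interval $[\tau_{j-1},\tau_j]$.

Some coordinate $\rho_j\in\mathcal A$ meets its bound for the first time at $\tau_j$. For this coordinate,
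$$v_j[\rho_j]=v_{j-1}[\rho_j]/(1+\eta)>0.\tag{4}$$
We stop after $N=\lceil\log_{1+\eta}(2nW)\rceil$ legs, when all coordinates of $v_N$ are at most $1/2$.

Let $P_j=\sum_{i\le\lceil\tau_j\rceil}v_j[\alpha_i]$. This is the price, at checkpoint $j$, of all algorithms that the optimal schedule has already started. We have $P_0=0$. For fixed $i$, the terms belonging to $\alpha_i$ are at most $\gamma(i-1)[\alpha_i]$ and decrease geometrically with $j$. Thus
$$\sum_jP_j\le2\,\mathrm{OPT}/\eta.\tag{5}$$

**Guessing a Leg.** Equation (4) determines $\tau_j$ from $\tau_{j-1}$ by a linear equation with coefficients of $\mathcal O(\log(nW))$ bits. So all $\tau_j$ are rationals of polynomial length.

Consider a vector $v=\sum_{t\in H}\chi(\tau_j)_tc_t$ with $H\subseteq T$. By Carathéodory's theorem, it is a nonnegative combination of at most $r$ linearly independent columns. The coefficients have polynomial length by Cramer's rule. Rounding the nonzero ones up to powers of $1+\eta$ gives an *approximation* $\tilde v\in V$, meaning that $v\le\tilde v\le(1+\eta)v$. We can therefore list in polynomial time a set $\mathcal N\subseteq V$ of nonnegative vectors that contains an approximation of every such $v$.

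A *plan* consists of $\tilde v,\tilde v'\in\mathcal N$ and $\rho\in\mathcal A$ with $\tilde v[\rho]>0$. It defines
$$\varphi(t)=\frac{c_t[\rho]}{\tilde v[\rho]},\qquad H=\Bigl\{t:\ c_t\le\frac r\varepsilon\varphi(t)\tilde v\Bigr\},\qquad y_t=\begin{cases}0&t\in H,\\c_t-\varphi(t)\tilde v&t\notin H.\end{cases}$$
All $y_t$ lie in $\{x\in V:x[\rho]=0\}$, which has dimension at most $r-1$. As before, let $\mu(R)=\sum_{t\in R}|y_t|$. The plan also defines an *offset*, a *goal* and a *ceiling*:
$$o=\tilde v'+3\varepsilon\tilde v,\qquad g=(1+6\varepsilon)\tilde v,\qquad w=(1+\varepsilon)g.$$
It is *correct for leg $j$* if $\rho=\rho_j$, the vector $\tilde v$ approximates $v_j$, and $\tilde v'$ approximates $v'=\sum_{t\in H}\chi(\tau_j)_tc_t$. Every leg has a correct plan, and its ceiling satisfies $w\le(1+8\varepsilon)v_j$.

The next lemma shows that $o+\mu$ can stand in for the true costs during the leg.

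**Lemma 9.** *Consider a correct plan for leg $j$, and let $i_0=\lceil\tau_{j-1}\rceil$.*

*(a) If $\varphi(R\setminus T_{i_0})\le\eta$, then $c(R)\le o+\mu(R)$.*

*(b) If $i\ge i_0$, then $o+\mu(T_i)\le(1+6\varepsilon)\,\gamma(\min\{i,\tau_j\})$.*

*Proof.* Write $\chi=\chi(\tau_j)$. Lemma 1, applied to the vectors $\chi_tc_t$, gives $\chi_tc_t\le\sigma_t\tilde v$ with $\sum_t\sigma_t\le r$. For $t\notin H$, a coordinate that violates the definition of $H$ shows that $\chi_t\varphi(t)\le\varepsilon\sigma_t/r$. Hence $\sum_{t\notin H}\chi_t\varphi(t)\le\varepsilon$.

By (4), $\sum_t\varphi(t)(\chi(\tau_{j-1})_t-\chi_t)\le\eta$. Moreover, $\chi(\tau_{j-1})$ equals 1 on $T_{i_0}$. So every $R$ as in (a) satisfies $\sum_{t\in R}\varphi(t)(1-\chi_t)\le2\eta$. It follows that
$$c(R\cap H)\le v'+2\eta\frac r\varepsilon\tilde v=v'+\varepsilon\tilde v,\qquad\varphi(R\setminus H)\le\varepsilon+2\eta\le2\varepsilon.$$
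The second bound gives $|c(R\setminus H)-\mu(R)|\le2\varepsilon\tilde v$. Together with the first, this proves (a).

The same estimates apply to $R=T_i$ for $i\ge i_0$, and yield
$$o+\mu(T_i)\le\bigl(v'+c(T_i\setminus H)\bigr)+\bigl(\eta v'+5\varepsilon\tilde v\bigr).$$
The first bracket is at most $\gamma(\min\{i,\tau_j\})$, and the second is at most $6\varepsilon v_j$. This proves (b). □

### 4.3 Combining the Legs

Buying items separately for each leg would pay for the same algorithms too often. We therefore treat *blocks* of up to $J=2/(\eta\varepsilon)$ consecutive legs together.

The *block procedure* receives a set $R$ of unsolved tests and a vector $w_a\ge c(R)$. It also receives, for $j=a+1,\dots,b$ with $b-a\le J$, a plan and an integer $0\le k_j\le n$. We mark the objects defined by these plans with the subscript $j$.

1. *Purchase.* Apply Lemma 6 with $d=r-1$ to each plan. A resulting pair $(u,\Psi)$ is an *obstacle of leg $j$* if $o_j+u\not\le g_j$. An item $(\alpha,p)$ has price $p$, and it *applies* to this obstacle if
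$$p\ge\min\{w_{j-1}[\alpha],\ (o_j+u)[\alpha]\}.$$
The prices offered for $\alpha$ are these minima and 0. For a set $X$ of items and an obstacle, let $Q(X)$ be the set of tests solved by no item of $X$ that applies to it. Let $\Phi(X)$ be the sum of $\Psi(Q(X))$ over all obstacles. Choose $X$ by the greedy algorithm.

2. *Execution.* For $j=a+1,\dots,b$, perform the following two steps, updating $R$ after each run.
   - *Warm-up.* For $k_j$ steps, run an algorithm that maximizes $\varphi_j(R\cap S(\alpha))/w_{j-1}[\alpha]$ among those with positive numerator, if there is one. A zero denominator gives the ratio $\infty$.
   - *Main step.* While some $(\alpha,p)\in X$ solves a test of $R$ and satisfies $c(R)[\alpha]\le(1+\varepsilon)p$, run $\alpha$.

The procedure takes polynomial time.

**Lemma 10.** *Suppose that the plans are correct and $w_a\le(1+8\varepsilon)v_a$. For suitable integers $k_j$, the block procedure ends with $c(R)\le w_b$, at cost at most*
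$$\lambda\Bigl(P_a+\sum_{i=\lceil\tau_a\rceil+1}^{\lceil\tau_b\rceil}\gamma(i-1)[\alpha_i]\Bigr)+\frac3\eta\sum_{j=a}^{b-1}P_j,\tag{6}$$
*where $\lambda=\frac{(1+\varepsilon)(1+8\varepsilon)}{1-\varepsilon}\bigl((r-1)\ln(n\log n)+\mathcal O(1)\bigr)$.*

*Proof.* We first bound the purchase. For $i\le\lceil\tau_b\rceil$, let
$$p_i=(1+8\varepsilon)\,\gamma(\max\{i-1,\tau_a\})[\alpha_i].$$
Let $X^*$ consist of the items $(\alpha_i,p_i)$, with each price rounded down to an offered one. Rounding does not change the obstacles to which an item applies. The price of $X^*$ is at most $1+8\varepsilon$ times the bracket in (6).

Consider an obstacle $(u,\Psi)$ of leg $j$, and put $i_0=\lceil\tau_{j-1}\rceil$. Let $i_1\ge i_0$ be the least index with $\mu_j(T_{i_1})\not\ge u$. Lemma 9(b) gives $o_j+\mu_j(T_{\lceil\tau_j\rceil})\le g_j$, so $i_1$ exists and $i_1\le\lceil\tau_j\rceil$. All items with $i\le i_1$ apply to the obstacle:

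- For $i\le i_0$, we have $p_i\ge(1+8\varepsilon)v_{j-1}[\alpha_i]\ge w_{j-1}[\alpha_i]$.
- For $i_0<i\le i_1$, we have $i-1<\tau_j$. Lemma 9(b) then gives $o_j+u\le o_j+\mu_j(T_{i-1})\le(1+6\varepsilon)\gamma(i-1)$.

These items solve all tests outside $T_{i_1}$. Thus, for every $X$, Lemma 6(b) applies to $Q(X)$ and $S(\alpha_1),\dots,S(\alpha_{i_1})$. Summing over the obstacles verifies the hypothesis of Lemma 2.

By Lemma 6(c), $\Phi(\emptyset)=\mathcal O((n\log n)^{r-1})$. The greedy set $X$ has $\Phi(X)=0$, since positive values of $\Phi$ are at least 1. The main steps run each item at most once, at cost at most $1+\varepsilon$ times its price. This accounts for the first term of (6).

We now show by induction that $c(R)\le w_j$ after leg $j$. Assume that $c(R)\le w_{j-1}$ at its start, and again put $i_0=\lceil\tau_{j-1}\rceil$. By (4), $\varphi_j(R)\le(1+8\varepsilon)(1+\eta)$. As long as $\varphi_j(R\setminus T_{i_0})>\eta$, one of $\alpha_1,\dots,\alpha_{i_0}$ has warm-up ratio at least $\eta/((1+8\varepsilon)P_{j-1})$. Choose $k_j$ so that the warm-up stops as soon as $\varphi_j(R\setminus T_{i_0})\le\eta$. Its cost is then at most $3P_{j-1}/\eta$. From this point on, Lemma 9(a) gives $c(R)\le o_j+\mu_j(R)$.

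Suppose that the main step ends with $c(R)\not\le w_j$. Lemma 6(a) gives a pair with $\Psi(R)>0$ and $c(R)\le(1+\varepsilon)(o_j+u)$. Since $w_j=(1+\varepsilon)g_j$, this pair is an obstacle. Hence $\Psi(Q(X))=0$, and monotonicity implies $R\not\subseteq Q(X)$.

So some item $(\alpha,p)\in X$ applies to the obstacle and solves a test of $R$. It satisfies
$$c(R)[\alpha]\le\min\{w_{j-1}[\alpha],(1+\varepsilon)(o_j+u)[\alpha]\}\le(1+\varepsilon)p.$$
The main step would have run it, a contradiction. □

*Proof of Theorem 5.* We keep a table indexed by $w_0=c(T)$ and by the ceilings of all plans. The entry for $w$ stores the cheapest sequence found so far that leaves a set $R$ with $c(R)\le w$. Initially, the empty sequence is stored at $w_0$.

In each of $N$ rounds, we extend every stored sequence by the block procedure, using its table index as $w_a$. We try all lists of at most $J$ plans and all integers $k_j$. If a call does not abort and meets its final ceiling, we use the result to update that entry. At the end we return the cheapest stored sequence that solves all tests. All of this takes polynomial time.

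For the analysis we use shifting, as in [2]. By (5), some residue class modulo $J$ has $\sum P_j\le\varepsilon\,\mathrm{OPT}$, where $j$ ranges over the class. Cut the legs into blocks at these checkpoints, and fix a correct plan for each leg.

Lemma 10 holds for every set $R$ that meets the initial ceiling of a block. By induction on the blocks, the entry for $w_N$ therefore costs at most the sum of the bounds (6). This sum is at most
$$(1+\varepsilon)\lambda\,\mathrm{OPT}+6\,\mathrm{OPT}/\eta^2.$$
All coordinates of $w_N$ are below 1, so this entry solves every test. Rescaling $\varepsilon$ completes the proof. □

## 5 A Matching Lower Bound

**Theorem 11.** *For fixed $r\ge2$ and $\varepsilon>0$, it is NP-hard to approximate CPS within $(r-1-\varepsilon)\ln n$, even if the cost matrix is a sum of $r$ nonnegative rank-one matrices.*

**Proof Strategy.** We build on the SET COVER reduction of Feige [7] and Moshkovitz [12]. One dimension pays for the chosen sets. The other $r-1$ dimensions enforce a sequence of conditions, each of which asks that at least one of $r-1$ universes be covered. These conditions resemble AND/OR precedence constraints [9]. As in low-rank makespan reductions [3], geometrically scaled costs let many of them share the same dimensions. We split the labels among the universes in many ways, so that an inconsistent solution has to pay about $r-1$ times as much as it would for one universe.

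An instance of LABEL COVER is a bipartite multigraph with positive integer edge weights, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left endpoint to that of its right endpoint. The *value* is the largest weighted fraction of edges satisfied by one labeling.

**Fact 12** ([5, Corollary 1.4]). *For instances of size $L$ with $|\Sigma|\le L$, it is NP-hard to distinguish value 1 from value at most $(\log L)^{-3}$.*

We identify $\Sigma$ with a subset of $[L]=\{1,\dots,L\}$. We also need the anti-universal sets of Naor, Schulman and Srinivasan [14], and include a proof for the parameters we use.

**Lemma 13.** *Fix an integer $D\ge2$ and $C>0$, and let $h=\lceil C\ln L\rceil$. In polynomial time we can construct $Z\subseteq[D]^\Sigma$ with $|Z|\le e^{h/(D-1)}L^{o(1)}$ such that, for every map from at most $h$ labels to $[D]$, some $z\in Z$ disagrees with it on each of these labels.*

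*Proof.* The product of the pairwise differences of at most $h$ labels has fewer than $h^2\log_2L$ prime factors. So one of the first $\lceil h^2\log_2L\rceil$ primes, say $p$, gives the labels distinct residues. Put $b=\lceil\sqrt h\rceil$. We can cut $\{0,\dots,p-1\}$ into $b$ intervals, each containing at most $b$ of these residues.

There are at most $(pD+1)^b=L^{o(1)}$ maps from at most $b$ residues to $[D]$. A random total map disagrees everywhere with a given one with probability at least $(1-1/D)^b$. Repeated use of conditional expectations thus gives a family $Z_p$ of $(1-1/D)^{-b}(\log L)^{\mathcal O(1)}$ total maps that handles them all.

Form $Z$ by trying every such prime, every cutting, and every choice of one member of $Z_p$ per interval. Its size is at most $(1-1/D)^{-b^2}(\log L)^{\mathcal O(b)}\le e^{h/(D-1)}L^{o(1)}$. □

*Proof of Theorem 11.* Put $k=r-1$, $D=1/\varepsilon+1$ and $C=D(D+k+1)/\varepsilon$. Take an instance from Fact 12 with $L$ large, and take $h$ and $Z$ from Lemma 13. Let $\omega$ be the total edge weight, and $\omega_x$ the weight of the edges at a left vertex $x$.

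A *stage* consists of a $D$-tuple $(e_1,\dots,e_D)$ of edges with a common right endpoint, together with a partition of $\Sigma$ into $k$ consecutive, possibly empty intervals $\Sigma_1,\dots,\Sigma_k$. Number the stages $1,\dots,\Lambda$, where $\Lambda\le(L+1)^{D+k}$. The tests are $t_0$ and all triples $(s,j,z)\in[\Lambda]\times[k]\times Z$. Their number satisfies
$$\ln n\le\frac h{D-1}+(D+k+1)\ln L\le(1+2\varepsilon)\frac hD.\tag{7}$$
Put $G=kh\omega+n^2/\varepsilon$ and $B=G^{2\Lambda-1}$. There are two kinds of algorithms.

- For each left vertex $x$ and $\sigma\in\Sigma$, there is a *label algorithm* $(x,\sigma)$. It solves $(s,j,z)$ if, for some edge $e_i$ of stage $s$ with left endpoint $x$, we have $\pi_{e_i}(\sigma)\in\Sigma_j$ and $z(\pi_{e_i}(\sigma))=i$. It costs $\omega_xB$ on $t_0$ and 0 elsewhere.
- For each $s\in[\Lambda]$ and $j\in[k]$, there is a *gate* $(s,j)$. It solves all tests of stage $s$, and also $t_0$ if $s=\Lambda$. It costs $G^{2(\Lambda+s-s')}$ on each test $(s',j,z)$ and 0 elsewhere.

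The label algorithms form one nonnegative rank-one block, and the gates with a given $j$ form another. So the cost matrix has the required form. Gate $(s,j)$ costs at least $GB$ on $(s',j,z)$ if $s'\le s$, and at most $B/G$ if $s'>s$.

Suppose that a labeling satisfies all edges. Run the corresponding label algorithms, at cost $\omega B$. In each stage $s$, the label of the right vertex lies in some $\Sigma_{j(s)}$, and all tests $(s,j(s),z)$ are now solved. Next run the gates $(s,j(s))$ for $s=1,\dots,\Lambda$. They cost at most $n^2B/G\le\varepsilon B$ in total. Hence $\mathrm{OPT}\le(1+\varepsilon)\omega B$.

Conversely, suppose that a schedule costs at most $(1-\varepsilon)(kh/D)\omega B$. This is less than $GB$. Let $A(x)$ be the set of labels $\sigma$ for which $(x,\sigma)$ is run before $t_0$ is solved. Then
$$\sum_x\omega_x|A(x)|\le(1-\varepsilon)kh\omega/D.\tag{8}$$
Fix a stage $s$, and consider the first gate $(s',j)$ in the schedule with $s'\ge s$. It is run no later than the gate that solves $t_0$. By the cost bound, all tests $(s,j,z)$ are solved before it. No gate of stage $s$ precedes it. Therefore:

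(∗) For every stage $s$ there is a $j$ such that the algorithms $(x,\sigma)$ with $\sigma\in A(x)$ solve all tests $(s,j,z)$.

Choose a right vertex in proportion to its weight. Then choose $D$ edges $e_1,\dots,e_D$ at that vertex independently, again in proportion to weight. Let $x_i$ be their left endpoints and $Y_i=\pi_{e_i}(A(x_i))$. By (8) and Markov's inequality, $\sum_i|A(x_i)|\le kh$ with probability at least $\varepsilon$.

We claim that, in this event, two of the sets $Y_i$ intersect. Suppose they are disjoint. Cut $\Sigma$ into $k$ intervals, each containing at most $h$ labels of $\bigcup_iY_i$, and let $s$ be the resulting stage. For each $j$, apply Lemma 13 to the map that sends the labels in $Y_i\cap\Sigma_j$ to $i$. It gives a test $(s,j,z)$ that none of the algorithms in (∗) solves. This contradicts (∗).

By symmetry, with probability at least $\varepsilon/D^2$ we have both $Y_1\cap Y_2\ne\emptyset$ and $|A(x_1)|,|A(x_2)|\le kh$. Give each left vertex $x$ a uniformly random label from $A(x)$. Let each right vertex pick an incident edge in proportion to weight, and project an independent, uniformly random label from the set $A(x)$ at its left endpoint. Use an arbitrary label whenever these choices are undefined. The expected fraction of satisfied edges is at least $\varepsilon/(Dkh)^2$, which exceeds $(\log L)^{-3}$ for large $L$.

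It is thus NP-hard to approximate OPT within $\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{kh}D$. By (7), this is at least
$$\frac{1-\varepsilon}{(1+\varepsilon)(1+2\varepsilon)}\,(r-1)\ln n.$$
Rescaling $\varepsilon$ proves the theorem. □

## 6 Conclusion

We determined the approximation threshold of CASCADING PORTFOLIO SCHEDULING for every fixed rank $r\geq 2$ of the cost matrix. It is $(r-1)\ln n$ for arbitrary costs and $\ln n$ for polynomially bounded costs. Although unit costs already make exact optimization hard, the achievable approximation ratio depends on both the rank and the magnitude of the costs.

Two questions remain. The degree of our polynomial running times grows with $r$ and $1/\varepsilon$, and we do not know whether the same ratios can be achieved in time $f(r,\varepsilon)$ times a fixed polynomial. It would also be interesting to determine how the threshold rises from $\ln n$ to $(r-1)\ln n$ as the bit length of the costs increases.
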